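# Exact Linear-Time Projection onto Check Polytopes over Any Fixed Finite Abelian Group

Claude

*Autonomous unpublished manuscript*

***Abstract*—LP decoding by the alternating direction method of multipliers (ADMM) repeatedly projects vectors onto check polytopes. For a binary check, Zhang and Siegel showed that the projection lies on the facet that cuts off the nearest point of the cube, if there is such a facet. We extend their theorem to checks over any abelian group of order $q$. Whatever the check degree $d$, one multiplier vector, aligned with the hard decisions, determines the projection at all but fewer than $2q^2$ positions. This leads to an exact, deterministic projection algorithm that uses $O(d)$ arithmetic operations for each fixed group. For $L$-bit fixed-point inputs, a second version uses $d\,(q+L+\log d)^{O(1)}$ bit operations. The results cover every finite field, both standard symbol embeddings, and component codes with a fixed number of parity checks.**

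## I. Introduction

Linear programming (LP) decoding [1] can be carried out by message passing with ADMM [2], as proposed by Barman *et al.* [3]. The expensive step is the Euclidean projection onto the convex hull of the words that satisfy a check. For a binary check, Zhang and Siegel [4, Th. 3] proved that if the projection onto the cube violates a parity inequality, then the projection onto the check polytope makes that inequality tight. A single scalar multiplier then determines the answer. Later work gave a linear-time binary projection [5] and an exact method that avoids sorting [6].

Much less is known for the nonbinary LP decoder of Flanagan *et al.* [7]. Liu and Draper [8] formulated ADMM decoding over arbitrary fields, but reported that they had not found a computationally simple projection. In characteristic two they worked with a relaxation built from binary check polytopes and simplices. Rosnes and Helmling [9] described the ternary polytope completely and found families of facets for larger primes, which they used for adaptive LP decoding. Wang and Bai [10] avoided the projection by splitting each check into checks of degree three. Interior-point methods for small treewidth [11] can be run on a trellis description of the polytope, but their nearly linear bounds are for approximate solutions. We know of no earlier exact projection algorithm that is linear in the check degree for any field with more than two elements.

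In this paper, we extend the theorem of [4] to every finite abelian group and derive such an algorithm for every fixed group. No list of facets is needed. We show that, apart from a bounded set of exceptional positions, the check acts on the projection only through the total mass given to each deviation from the hard decisions. We then find a sufficient set of exceptional positions in a bounded number of rounds. The constant in the $O(d)$ bound grows very quickly with the group order $q$, so we also give a version for fixed-point inputs whose cost per position is polynomial in $q$, the word length, and $\log d$.

Several tools are borrowed. Our relaxations extend Gomory's group polyhedra, and the use of zero-sum-free sequences and subadditive functions comes from his work [12]. The count of rounds follows an idea of Clarkson [13]. Each round is solved either by Megiddo's multidimensional search [14], which Megiddo and Tamir [15] applied to separable quadratic programs, or by the ellipsoid method [16]. The new part is the reduction in Theorems 4 and 6.

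Section II sets up the projection problem. Section III proves the structure theorem and presents the algorithm. Section IV bounds the running time and examines the sharpness of the structure theorem, and Section V concludes.

## II. Formulation of Nonbinary LP Decoding

### A. Check Polytopes over a Group

Let $G$ be an abelian group of order $q\ge2$, given by its addition table. Write $G^*=G\setminus\{0\}$ and $[d]=\{1,\dots,d\}$. A sequence in $G$ is *zero-sum-free* if no nonempty subsequence sums to $0$. Let $\ell$ be the greatest length of such a sequence, so that $\ell+1$ is the Davenport constant of $G$. Comparing partial sums gives $\ell\le q-1$. For $G=\mathbb Z_p^r$ with $p$ prime, $\ell=r(p-1)$ [17].

Given alphabets $A_1,\dots,A_d\subseteq G$ and $\sigma\in G$, consider the code

$$\mathcal C=\{c\in A_1\times\dots\times A_d : c_1+\dots+c_d=\sigma\},$$

which we assume is nonempty. A parity check over $\mathbb F_q$ takes this form, with $A_i=G=\mathbb F_q$, once each symbol is multiplied by its nonzero coefficient. So does a linear code over a finite field $\mathbb F$ whose $r\times d$ parity-check matrix has nonzero columns $h_i$: take $G=\mathbb F^r$ and $A_i=\mathbb Fh_i$.

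Let $e_g$ denote a unit vector of $\mathbb R^G$. Let $\Delta_i$ be the simplex of probability vectors supported on $A_i$, and put $\Delta=\Delta_1\times\dots\times\Delta_d$.

*Definition 1:* The *check polytope* is $\mathcal P=\operatorname{conv}\{(e_{c_1},\dots,e_{c_d}):c\in\mathcal C\}\subseteq\Delta$.

### B. The ADMM Check Update

The LP decoder minimizes a linear cost subject to one check polytope constraint per check node. In its ADMM form [8], each check node projects a received vector $u$ onto its polytope, and the remaining updates are elementary. The check update is therefore

$$\text{minimize}\quad F(x)=\sum_{i=1}^dF_i(x_i)\quad\text{subject to}\quad x\in\mathcal P,\tag{1}$$

where

$$F_i(x_i)=\tfrac12\sum_{g\in A_i}w_i(g)\,\big(x_i(g)-u_i(g)\big)^2 .$$

The weights $w_i(g)$ lie in $\{0,1\}$, and at most one of them vanishes for each $i$. With all weights equal to one, (1) is Euclidean projection in the constant-weight embedding [8]. Giving the zero symbol weight zero yields Flanagan's embedding [7], which for bits is the setting of [4]. In either case $F$ is strictly convex on $\Delta$. We write $x^*$ for the solution of (1).

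For $\lambda\in\mathbb R^G$, define

$$\varphi_i(\lambda)=\max_{x\in\Delta_i}\big(\langle\lambda,x\rangle-F_i(x)\big),$$

and let $\xi_i(\lambda)$ be the unique maximizer. The function $\varphi_i$ is convex and differentiable, with gradient $\xi_i$. In the constant-weight embedding, $\xi_i(\lambda)$ is the projection of $u_i+\lambda$ onto $\Delta_i$.

The point $z$ with $z_i=\xi_i(0)$ is the projection of $u$ onto $\Delta$. The *hard decision* $a_i$ is a symbol that maximizes $z_i$. We subtract $a_i$ from every symbol at position $i$, and adjust $A_i$, $u_i$, $w_i$ and $\sigma$ accordingly. From now on, therefore,

$$0\in A_i\quad\text{and}\quad z_i(0)\ge 1/q\qquad\text{for all }i.\tag{2}$$

## III. Exact Projection onto the Check Polytope

The binary argument relies on the fact that a point of the cube violates at most one parity inequality [18]. This fails already for $G=\mathbb Z_3$. Take $\sigma=1$, and let $\bar g\in\{0,1,2\}$ represent $g$. For each $j$, every codeword satisfies $\overline{c_j+1}+\sum_{i\ne j}\bar c_i\ge2$. These inequalities belong to the family described in [9], and the all-zero word violates all $d$ of them. We therefore work with a family of relaxations in place of a single cut.

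### A. Aggregated Relaxations

The following relaxation treats the positions in a set $S$ individually and only counts the nonzero symbols elsewhere.

*Definition 2:* For $S\subseteq[d]$, an *$S$-pattern* is a pair $(c,n)$ with $c\in\prod_{i\in S}A_i$ and $n\in\mathbb Z_{\ge0}^{G^*}$ such that

$$\sum_{i\in S}c_i+\sum_{g\in G^*}n(g)\,g=\sigma .$$

We identify it with the vector $((e_{c_i})_{i\in S},n)$, and let $\mathcal Q_S$ be the convex hull of all $S$-patterns. Define $m_S(x)\in\mathbb R^{G^*}$ by $m_S(x)(g)=\sum_{i\notin S}x_i(g)$, and put

$$\mathcal R_S=\{x\in\Delta:(x_S,m_S(x))\in\mathcal Q_S\}.$$

The minimizer of $F$ on $\mathcal R_S$ is denoted by $x^S$.

For $\sigma\neq0$, $\mathcal Q_\emptyset$ is Gomory's master group polyhedron. Since $qg=0$ for every $g$,

$$\mathcal Q_S=\operatorname{conv}\{\text{patterns with all }n(g)<q\}+\big(\{0\}\times\mathbb R_{\ge0}^{G^*}\big).\tag{3}$$

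If $S\subseteq S'$, counting the nonzero symbols on $S'\setminus S$ turns an $S'$-pattern into an $S$-pattern. Also, $m_{[d]}(x)=0$. Hence

$$\mathcal R_S\supseteq\mathcal R_{S'}\supseteq\mathcal R_{[d]}=\mathcal P .\tag{4}$$

Let $\mathcal K_S$ be the set of all $y=((\lambda_i)_{i\in S},\pi,b)$, with $\lambda_i,\pi\in\mathbb R^G$ and $b\in\mathbb R$, such that $\pi\ge0$, $\pi(0)=0$, and

$$\sum_{i\in S}\lambda_i(c_i)+\sum_{g\in G^*}\pi(g)n(g)\ge b\quad\text{for every $S$-pattern }(c,n).\tag{5}$$

Only patterns with all $n(g)<q$ are needed in (5), so $\mathcal K_S$ is a polyhedral cone. By (3), it consists of the valid inequalities of $\mathcal Q_S$. With the convention that $\lambda_i=\pi$ for $i\notin S$, the set $\mathcal R_S$ is cut out of $\Delta$ by the inequalities

$$\sum_{i=1}^d\langle\lambda_i,x_i\rangle\ge b,\qquad y\in\mathcal K_S .\tag{6}$$

We say that $y\in\mathcal K_S$ *certifies* $x\in\mathcal R_S$ if (6) is tight at $x$ and $x_i=\xi_i(\lambda_i)$ for all $i$.

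*Proposition 1:* A point of $\mathcal R_S$ has a certificate in $\mathcal K_S$ if and only if it is $x^S$. The certificates of $x^S$ are exactly the minimizers on $\mathcal K_S$ of

$$\Phi(y)=\sum_{i\in S}\varphi_i(\lambda_i)+\sum_{i\notin S}\varphi_i(\pi)-b .\tag{7}$$

*Proof:* For $x\in\mathcal R_S$ and $y\in\mathcal K_S$,

$$F(x)\ge F(x)-\sum_i\langle\lambda_i,x_i\rangle+b\ge-\Phi(y),$$

with equality throughout exactly when $y$ certifies $x$. A certified point is therefore optimal. Conversely, finitely many inequalities (6) describe $\mathcal R_S$ within $\Delta$. The Karush–Kuhn–Tucker (KKT) conditions give a nonnegative combination of them that certifies $x^S$. Thus $\min\Phi=-F(x^S)$, which proves the last claim. ∎

### B. Structure of the Projection

We first show that a multiplier never adds mass to the symbols on which it is smallest.

*Proposition 2:* If $g$ minimizes $\lambda$ on $A_i$, then $\xi_i(\lambda)(g)\le z_i(g)$.

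*Proof:* Put $x=\xi_i(\lambda)$ and drop the index $i$. Suppose that $x(g)>z(g)$, and choose $h$ with $x(h)<z(h)$. Mass can be moved from $g$ to $h$ in $x$, and from $h$ to $g$ in $z$. The optimality of $x$ and $z$ gives

$$w(h)(x(h)-u(h))-\lambda(h)\ge w(g)(x(g)-u(g))-\lambda(g),$$
$$w(g)(z(g)-u(g))\ge w(h)(z(h)-u(h)).$$

Adding these, we obtain

$$w(h)(x(h)-z(h))-w(g)(x(g)-z(g))\ge\lambda(h)-\lambda(g)\ge0 .$$

The left side is negative, because $w(g)$ and $w(h)$ are not both zero. This is a contradiction. ∎

*Proposition 3:* Let $y\in\mathcal K_S$ certify $x^S$. Let $Z_i$ be the set of minimizers of $\lambda_i$ on $A_i$, and put $\nu_i=\sum_{g\notin Z_i}x^S_i(g)$. Then

$$\sum_{i=1}^d\nu_i\le\ell,\qquad \tfrac12\|x_i^S-z_i\|_1\le\nu_i,\qquad\sum_{g\notin Z_i}z_i(g)\le\nu_i .$$

*Proof:* By Proposition 2, $x_i^S\le z_i$ on $Z_i$. Both are probability vectors, so the last two bounds follow.

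For the first bound, write $((x_i^S)_{i\in S},m_S(x^S))$ as the mean of a random $S$-pattern $(c,n)$. Since (6) is tight, every pattern of positive probability makes (5) tight. Fix $\alpha_i\in Z_i$ for $i\in S$. Form a sequence containing $c_i-\alpha_i$ for each $i\in S$ with $c_i\notin Z_i$, and $n(g)$ copies of each $g$ with $\pi(g)>0$.

Suppose that a nonempty subsequence sums to zero. Reset the corresponding $c_i$ to $\alpha_i$, and delete the corresponding copies from $n$. The result is a pattern of cost less than $b$, contrary to (5). Hence the sequence has at most $\ell$ terms.

For $i\notin S$, (2) gives $Z_i=\{g\in A_i:\pi(g)=0\}$. The expected length of the sequence is therefore $\sum_i\nu_i$. ∎

We can now state the extension of [4, Th. 3].

*Theorem 4:* For every instance of (1), normalized as in (2), the following hold.

(a) $\frac12\|x^*-z\|_1\le\ell$.

(b) There is a set $B\subseteq[d]$ with $|B|\le(2q-1)\ell$ such that $x^B=x^*$. More precisely, there is $((\lambda_i)_{i\in B},\pi,b)\in\mathcal K_B$, with $\pi$ subadditive, such that $x^*$ lies on the face of $\mathcal P$ defined by

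$$\sum_{i\in B}\langle\lambda_i,x_i\rangle+\sum_{i\notin B}\langle\pi,x_i\rangle\ge b,\tag{8}$$

and

$$x_i^*=\xi_i(\lambda_i)\ \ (i\in B),\qquad x_i^*=\xi_i(\pi)\ \ (i\notin B).$$

If $z\notin\mathcal P$, then $z$ violates (8).

*Proof:* Part (a) is Proposition 3 with $S=[d]$.

For (b), take $\lambda_1,\dots,\lambda_d$ and $b$ from a certificate of $x^*$ in $\mathcal K_{[d]}$, with $Z_i$ and $\nu_i$ as in Proposition 3. Subtract a constant from each $\lambda_i$, and adjust $b$, so that $\min_{A_i}\lambda_i=0$. Then $b\ge0$. Set $\lambda_i(g)=b$ for $g\notin A_i$. These changes do not affect $\xi_i(\lambda_i)$ or $Z_i$. For $s\in G$, define

$$M(s)=\min\Big\{\sum_i\lambda_i(c_i):c\in G^d,\ \sum_ic_i=s\Big\}.$$

Codewords cost at least $b$, and so do words that leave the alphabets. Thus $M(\sigma)\ge b$.

Let $W=\{i:\lambda_i(0)>0\}$. For $i\in W$, (2) and Proposition 3 give $1/q\le z_i(0)\le\nu_i$. Hence $|W|\le q\ell$. Choose $\alpha_i\in Z_i$, with $\alpha_i=0$ for $i\notin W$.

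For each $s$, choose a word $c^s$ that attains $M(s)$ and differs from $\alpha$ in as few positions as possible. The nonzero differences $c_i^s-\alpha_i$ form a zero-sum-free sequence, since resetting a zero-sum subsequence would preserve the sum without raising the cost. So there are at most $\ell$ such positions, and there are none when $s=\sum_i\alpha_i$. Let $B$ consist of $W$ and all these positions, over all $s$. Then $|B|\le q\ell+(q-1)\ell$.

Now define

$$\pi(g)=\max_{s\in G}\big(M(s+g)-M(s)\big).$$

This function is subadditive and vanishes at $0$. It is nonnegative because the differences in the maximum sum to zero over $s$. If $j\notin B$, then $\lambda_j(0)=0$ and $c_j^s=0$ for every $s$. Changing that entry of $c^s$ to $g$ shows that $M(s+g)\le M(s)+\lambda_j(g)$. Therefore

$$\pi\le\lambda_j\qquad(j\notin B).\tag{9}$$

Let $(c,n)$ be a $B$-pattern, and extend $c$ by zeros. The definitions of $M$ and $\pi$ give

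$$\sum_{i\in B}\lambda_i(c_i)+\sum_g\pi(g)n(g)\ge M\Big(\sum_{i\in B}c_i\Big)+\sum_g\pi(g)n(g)\ge M(\sigma)\ge b .$$

Thus $((\lambda_i)_{i\in B},\pi,b)\in\mathcal K_B$, and $x^*$ satisfies (8). We also have $\sum_{i=1}^d\langle\lambda_i,x_i^*\rangle=b$. By (9), it follows that (8) is tight at $x^*$ and that $\langle\pi,x_j^*\rangle=\langle\lambda_j,x_j^*\rangle$ for $j\notin B$. For such $j$ and any $x\in\Delta_j$,

$$F_j(x)-\langle\pi,x\rangle\ge F_j(x)-\langle\lambda_j,x\rangle\ge F_j(x_j^*)-\langle\lambda_j,x_j^*\rangle=F_j(x_j^*)-\langle\pi,x_j^*\rangle .$$

Hence $x_j^*=\xi_j(\pi)$, and Proposition 1 gives $x^*=x^B$.

Finally, let $\beta$ be the left side of (8) at $z$. The certificate gives $F(x^*)-b\le F(z)-\beta$. If $z\notin\mathcal P$, then $F(z)<F(x^*)$, so $\beta<b$. ∎

To recover [4, Th. 3], take a binary check in its original coordinates, with $z\notin\mathcal P$. Inequality (8) can be written as $\sum_i\mu_i|x_i-\alpha_i|\ge b'$, with $\mu_i\ge0$ and $\alpha\in\{0,1\}^d$. Since $z$ violates it, $b'>0$, so $\alpha$ has odd weight. Flipping one bit of $\alpha$ gives a codeword, so every $\mu_i\ge b'$. Consequently $\|z-\alpha\|_1<1$ and $\|x^*-\alpha\|_1\le1$. The parity inequality $\|x-\alpha\|_1\ge1$ is thus the cut at $z$, and it is tight at $x^*$.

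### C. Searching for the Exceptional Positions

The set $B$ was built from the unknown solution. We now give a test that finds a sufficient set of positions.

Fix $S$ and $x\in\mathcal R_S$, and write $m=m_S(x)$. The *share* of a position $i\notin S$ is

$$\eta_i=\sum_{g\in G^*:\ m(g)>0}\frac{x_i(g)}{m(g)} .$$

Call $i$ *light* if $2q\,\eta_i\le x_i(0)$, and *heavy* otherwise.

*Proposition 5:*

(a) If $x\in\mathcal R_S$ and every position of $T\subseteq[d]\setminus S$ is light, then $x\in\mathcal R_{S\cup T}$.

(b) The point $x^S$ has fewer than $2q^3$ heavy positions.

*Proof:* (a) By (3), $(x_S,m)=\mathbb E(c,n^0)+(0,\rho)$, where $(c,n^0)$ is a random pattern with all $n^0(g)<q$, and $0\le\rho\le m$. Round each $\rho(g)/q$ randomly to an adjacent integer $\kappa(g)$, preserving its mean. Put $n=n^0+q\kappa$. Then $(c,n)$ is an $S$-pattern, $\mathbb En=m$, and $n(g)\le m(g)+2q$ always holds.

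Given $(c,n)$, define a matrix indexed by $T\times G^*$ by

$$p_{ig}=n(g)\,x_i(g)/m(g),$$

with $p_{ig}=0$ if $m(g)=0$. Column $g$ sums to at most $n(g)$. Since $i$ is light, row $i$ sums to at most

$$\sum_{g\ne0}x_i(g)+2q\,\eta_i\le1 .$$

The nonnegative matrices that obey these integer row and column bounds form an integral polytope, by the total unimodularity of bipartite incidence matrices. We can therefore draw a $0/1$ matrix that obeys the same bounds and has conditional mean $p$.

For $i\in T$, set $c_i=g$ if row $i$ has a one in column $g$, and set $c_i=0$ if the row is zero. Subtract the column sums from $n$ to obtain $n'\ge0$. For $g\ne0$ we have $\Pr(c_i=g)=\mathbb Ep_{ig}=x_i(g)$. Hence $c_i$ has distribution $x_i$, and in particular it lies in $A_i$. The pair $(c,n')$ is then an $(S\cup T)$-pattern with mean $(x_{S\cup T},m_{S\cup T}(x))$.

(b) By (2) and Proposition 3, $x_i^S(0)\ge1/q-\nu_i$. A heavy position therefore satisfies $2q\,\eta_i+\nu_i>1/q$. The shares sum to at most $q-1$, and the $\nu_i$ sum to at most $\ell\le q-1$. So there are at most $q(2q+1)(q-1)<2q^3$ heavy positions. ∎

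---

**Algorithm 1** Exact check polytope projection

**Input:** an instance of (1). **Output:** $x^*$.

1. Compute $z$ and the hard decisions, and relabel so that (2) holds. Set $S\leftarrow\emptyset$.
2. Repeat the following at most $(2q-1)\ell+1$ times:
   - Find a minimizer of (7) on $\mathcal K_S$.
   - Set $x_i\leftarrow\xi_i(\lambda_i)$ for $i\in S$ and $x_i\leftarrow\xi_i(\pi)$ for $i\notin S$.
   - If $x$ has no heavy position, go to Step 3. Otherwise add all its heavy positions to $S$.
3. Return $x$ in the original labeling.

---

*Theorem 6:* Algorithm 1 returns $x^*$. It uses fewer than $2q^2$ rounds, and $|S|<4q^5$ whenever (7) is minimized.

*Proof:* By Proposition 1, each round computes $x=x^S$. If no position is heavy, Proposition 5(a) gives $x^S\in\mathcal R_{[d]}=\mathcal P$, so $x^S=x^*$.

Let $B$ be as in Theorem 4, and consider a round in which no position of $B\setminus S$ is heavy. Then $x^S\in\mathcal R_{S\cup B}\subseteq\mathcal R_B$. Also, $F(x^S)\le F(x^*)=F(x^B)$ by (4). The minimizer on $\mathcal R_B$ is unique, so $x^S=x^*$.

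Every round with $x^S\ne x^*$ therefore adds a new element of $B$ to $S$. There are at most $(2q-1)\ell$ such rounds. Once $x^S=x^*$, (4) shows that the same holds for every larger set. Hence the last round produces $x^*$. The bounds follow from $\ell\le q-1$ and Proposition 5(b). ∎

## IV. Complexity and Sharpness

### A. Running Time

Each round minimizes a convex function in $k\le q(|S|+1)+1=O(q^6)$ variables, a number that does not depend on $d$.

We need an explicit description of $\varphi_i$. For a nonempty $J\subseteq A_i$, consider the equations

$$w_i(g)(x(g)-u_i(g))=\lambda(g)-\tau\ \ (g\in J),\qquad x(g)=0\ \ (g\notin J),\qquad\sum_gx(g)=1 .$$

They have a unique solution $(x,\tau)$, which is affine in $(u_i,\lambda)$ and requires no division except by $|J|$. By the KKT conditions, $x=\xi_i(\lambda)$ whenever $x\ge0$ on $J$ and $w_i(g)u_i(g)+\lambda(g)\le\tau$ on $A_i\setminus J$. Every $\lambda$ meets these conditions for some $J$. Thus fewer than $2^q$ polyhedral *pieces*, each defined by at most $q$ inequalities, cover $\mathbb R^G$. On each piece, $\xi_i$ is affine and $\varphi_i$ is quadratic. A single value $\xi_i(\lambda)$ is a simplex projection and can be found by sorting.

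*Theorem 7:* The projection $x^*$ can be computed exactly and deterministically

(a) with $O(d)$ arithmetic operations and comparisons, for every fixed $G$ and all real inputs;

(b) with $d\,(q+L+\log d)^{O(1)}$ bit operations, for every $G$, if the entries of $u$ are integer multiples of $2^{-L}$ of absolute value at most $2^L$.

*Proof:* By Theorem 6, it suffices to bound the cost of one round. In both parts we use the following test. A point $y_0$ of a polyhedron $\mathcal K$ minimizes a differentiable convex function $\Phi$ on $\mathcal K$ if and only if the linear program

$$\min\{\langle\nabla\Phi(y_0),y-y_0\rangle:y\in\mathcal K,\ \|y-y_0\|_\infty\le1\}\tag{10}$$

has value zero.

(a) We use Megiddo's search theorem [14]. For each $k$ there are constants $\varepsilon_k>0$ and $C_k$ with the following property. Given $N$ hyperplanes in $\mathbb R^k$, the position of an unknown point relative to at least $\varepsilon_kN$ of them can be determined with $O(N)$ operations and at most $C_k$ queries. Each query asks for the position of the point relative to one hyperplane.

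We prove a more general claim by induction on $k$. Fix $k$ and $t$. Let $\mathcal K\subseteq\mathbb R^k$ be a nonempty polyhedron defined by at most $t$ inequalities. Let $\Phi$ be the sum of a convex quadratic and $N$ differentiable convex terms, and suppose that it is bounded below on $\mathcal K$. Suppose that each term comes with at most $t$ affine functions, whose signs at a point determine, in constant time, a quadratic formula for the term there. The claim is that a minimizer can be found with $O(N+1)$ operations.

The set $Y$ of minimizers is nonempty, because a quadratic that is bounded below on a polyhedron attains its minimum. The case $k=0$ is trivial. The case $N=0$ is a quadratic program of constant size, solved by enumerating active sets.

Otherwise, we answer a query about a hyperplane $\mathcal H$ as follows. If $\mathcal K$ misses $\mathcal H$, we return the side that contains $\mathcal K$. If not, we find a minimizer $y_0$ on $\mathcal K\cap\mathcal H$ by induction and solve (10). If its value is zero, then $y_0\in Y$ and we stop. If its value is negative, its solution gives a feasible descent direction, along which there is $y_1\in\mathcal K$ with $\Phi(y_1)<\Phi(y_0)$. The convex set $\{y\in\mathcal K:\Phi(y)<\Phi(y_0)\}$ contains $y_1$ and $Y$, and it misses $\mathcal H$. So $Y$ lies strictly on the side into which the direction points, and we return that side. Each query costs $O(N)$.

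Apply Megiddo's search a constant number of times, until at most $N/2$ of the affine functions have unknown sign. If we have not stopped, the answers define an open convex set $U\supseteq Y$ on which all the other signs are constant. At least $N/2$ terms then agree on $U$ with known quadratics, which are convex because $U$ is open. Replace these terms by their quadratics, and absorb them into the quadratic part. Call the resulting convex function $\tilde\Phi$.

Since $\tilde\Phi=\Phi$ on $U$, each point of $Y$ is a local, and hence global, minimizer of $\tilde\Phi$ on $\mathcal K$. The minimizer set $\tilde Y$ of $\tilde\Phi$ therefore satisfies $\tilde Y\cap U=Y$. Thus $Y$ is nonempty, closed, and relatively open in the convex set $\tilde Y$, so $\tilde Y=Y$. We have halved the number of terms at cost $O(N)$, and repeating this proves the claim.

For (7), both $k$ and $t$ are bounded in terms of $q$. The rest of the round also takes $O(d)$ operations.

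(b) We use two facts about rational polyhedra in $\mathbb R^k$ [16, Secs. 6.2 and 6.4]. First, a bound on the encoding length of each defining inequality gives a bound on the encoding length of each vector in some generating set of points and rays, and conversely. The new bound is polynomial in $k$ and the old bound, however many inequalities or generators there are. Second, given such a bound and a separation oracle, one can find a point of the polyhedron, or optimize a linear function over it, in oracle-polynomial time.

Put $\Lambda=q+L+\log d$. The cone $\mathcal K_S$ is defined by inequalities with integer coefficients of absolute value less than $q$. To separate over it, first check that $\pi\ge0$ and $\pi(0)=0$. Then minimize the left side of (5) by a Viterbi pass over $S$ with state set $G$, followed by a shortest-path computation on $G$ in which a step by $g$ has length $\pi(g)$. This takes polynomial time, so (10) can also be solved in polynomial time.

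We next show that the set $Y$ of minimizers of (7) is a polyhedron whose inequalities have encoding length $\Lambda^{O(1)}$. Choose one piece for each position and a set $E$ of defining constraints of $\mathcal K_S$. Consider the points $y\in\mathcal K_S$ that lie in the chosen pieces, make $E$ tight, and have $\nabla\Phi(y)$ in the cone generated by the inward normals of $E$. On the chosen pieces, $\nabla\Phi$ is affine. Its coefficients are multiples of $1/(q!\,2^L)$ and have absolute value $O(dq2^L)$. These points therefore form a polyhedron whose inequalities, and hence whose generators, have length $\Lambda^{O(1)}$.

By the KKT conditions, $Y$ is the union of these finitely many polyhedra. Since $Y$ is closed and convex, it is generated by their points and rays taken together. This gives the required bound.

Finally, we can separate over $Y$. Given $y_0$, first test whether it lies in $\mathcal K_S$. If it does, solve (10). A value of zero means that $y_0\in Y$. Otherwise every $y\in Y$ satisfies

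$$\langle\nabla\Phi(y_0),y-y_0\rangle\le\min_{\mathcal K_S}\Phi-\Phi(y_0)<0,$$

so the gradient separates $y_0$ from $Y$.

A point of $Y$ is thus found with $\Lambda^{O(1)}$ oracle calls, at points of encoding length $\Lambda^{O(1)}$. Each call evaluates $d$ vectors $\xi_i$, which have a common denominator of $\Lambda^{O(1)}$ bits. It therefore costs $d\,\Lambda^{O(1)}$ bit operations, as does the test for heavy positions. ∎

In particular, over any fixed finite field, all check updates of one ADMM iteration can be performed exactly with a number of operations linear in the number of edges of the Tanner graph. The same holds for generalized LDPC codes whose component codes have boundedly many parity checks.

### B. Sharpness of Theorem 4

*Proposition 8:* Consider a single check, with all $A_i=G$, in the constant-weight embedding.

(a) For every $G$ and $d\ge\ell$, some instance has $\frac12\|x^*-z\|_1=\ell$.

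(b) For $G=\mathbb Z_2^r$ with $q\ge16$ and $d\ge q/2-1$, some instance has $x^B\ne x^*$ whenever $|B|<q/2-1$.

*Proof:* We are free to choose $\sigma$, since translating one position changes it to $0$. In both examples, $z_i=e_0$ for all $i$. Recall that $x\in\mathcal P$ solves (1) if it minimizes the linear cost $\nabla F(x)=x-u$ on $\mathcal P$.

(a) Let $g_1,\dots,g_\ell$ be zero-sum-free, with sum $\sigma$. Set $u_i(0)=1$ for all $i$ and $u_i(g_i)=0$ for $i\le\ell$. Set all other entries to $-2\ell$. Let $x$ be the embedding of the codeword $(g_1,\dots,g_\ell,0,\dots,0)$, which has cost $\ell$ under $x-u$. Because the sequence is zero-sum-free, any other codeword uses an entry equal to $-2\ell$. It therefore costs at least $2\ell-\ell=\ell$. Hence $x^*=x$.

(b) Take $\sigma\ne0$, and let $D_1,\dots,D_K$ be the $K=q/2-1$ cosets of $\{0,\sigma\}$ other than $\{0,\sigma\}$ itself. Set $u_i(0)=1$ for all $i$, and $u_i(g)=0$ for $i\le K$ and $g\in D_i$. Set all other entries to $-2$. With $\theta=3/(q-2)$, let

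$$x_i=(1-2\theta)e_0+\theta\sum_{g\in D_i}e_g\ \ (i\le K),\qquad x_i=e_0\ \ (i>K).$$

To see that $x\in\mathcal P$, draw $g_1,g_2$ uniformly subject to $\sigma,g_1,g_2$ being linearly independent, and put $g_3=\sigma+g_1+g_2$. These three elements lie in different cosets $D_i$, and each is uniform on $G\setminus\{0,\sigma\}$. Placing each at the position of its coset, with zeros elsewhere, gives a random codeword with mean $x$.

Shift the cost $x-u$ at each position so that the symbol $0$ costs nothing. A symbol of $D_i$ at position $i$ then costs $3\theta$, and every other nonzero symbol costs at least $2>9\theta$. A codeword that uses only the cheaper symbols has at least three nonzero entries, because two elements with sum $\sigma$ lie in the same coset. So every codeword costs at least $9\theta$, which is the cost of $x$. Hence $x^*=x$.

Suppose now that $j\le K$ and $j\notin B$. Put $v_j=\sum_{g\in D_j}e_g-e_0$, and $v_i=e_0$ for $i\ne j$. Then $(v_B,m_B(v))$ is a $B$-pattern. Since $x_j(0)>0$, the point $(1-\epsilon)x+\epsilon v$ lies in $\mathcal R_B$ for small $\epsilon>0$. The cost of $v$ is $6\theta<9\theta$, so $F$ decreases in this direction. Thus $x^B=x^*$ requires $B\supseteq[K]$. ∎

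The bound in Theorem 4(a) is therefore exact for every group. For fields of characteristic two, the bound $(2q-1)\log_2q$ in Theorem 4(b) is optimal up to a factor $O(\log q)$.

## V. Conclusion

We extended the projection theorem of Zhang and Siegel from one binary check to checks over any finite abelian group. Outside a set of positions whose size is bounded independently of the degree, one multiplier vector determines the projection. This gives exact projection in linear time for every fixed group, and with polynomial dependence on the group order for fixed-point inputs. These are worst-case bounds with large constants. We have not implemented the algorithm, and we claim no speedup over existing methods for a single binary check.
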